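# A short convergence proof for a projected subspace minimization conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Ni, Liu and Sun (arXiv:2303.13345) obtained a subspace minimization conjugate gradient method by projecting the memoryless BFGS direction onto the span of the gradient and the last step. Their main theorem asserts global convergence for general nonlinear functions under the improved Wolfe line search. We give a short, self-contained convergence proof: if the gradients stayed away from zero, the unit search directions would converge and the iterates would leave the level set. The proof needs no eigenvalue analysis, no upper bound on the conjugate parameter and no estimate of the growth of the directions, and it treats all positive scaling factors at once. The original statement requires one correction, since a two-dimensional example shows that it is false as printed. We therefore impose a descent test on one kind of iteration. The test is a special case of an inequality that the original paper claims for all iterations. It can be enforced by a restart, and it holds automatically under a suitable strong Wolfe line search.

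**Mathematics Subject Classification** 90C30 · 65K05

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ has a continuous gradient $g$. A line search method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0. \tag{1.1}$$

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and we use the Euclidean norm. Conjugate gradient methods take $d_k=-g_k+\beta_kd_{k-1}$. Subspace minimization conjugate gradient (SMCG) methods, which go back to Yuan and Stoer [1], also let the coefficient of $g_k$ vary.

Dai and Kou [2] derived conjugate gradient methods by projecting the memoryless BFGS direction of Perry [3] and Shanno [4]. Liu, Ni, Liu and Sun [5] projected the same direction onto $\mathrm{Span}\{g_k,s_{k-1}\}$, truncated the coefficient of $s_{k-1}$, and added Powell's restart test [6]. Their main result [5, Theorem 3.1] states that $\liminf\|g_k\|=0$. All references to [5] are to the arXiv text of March 2023; we have not examined the journal version.

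The argument in [5] follows the scheme of Gilbert and Nocedal [7], in the form used by Hager and Zhang [8]. It first derives sufficient descent from an eigenvalue computation, separately for three scaling factors. It then shows that the changes of $d_k/\|d_k\|$ are square summable. Finally it bounds the conjugate parameter, the total length of a block of steps, and $\|d_k\|$, the last by estimating products over blocks. The recent vector-valued extension of He and Liu [9] also uses sufficient descent and a lemma of Gilbert–Nocedal type. For traditional conjugate gradient methods, Dai et al. [10] showed that sufficient descent can be dispensed with, and Dai and Yuan [11] studied convergence in the presence of Powell's test.

Our proof shows that the changes of $d_k/\|d_k\|$ would be *summable*, not merely square summable, if the gradients stayed away from zero. This contradicts the boundedness of the iterates at once, so the last stage of the scheme disappears. One completed square replaces the eigenvalue computation. We borrow Zoutendijk's argument [12] and a unit-vector inequality from [7], and we reprove both. We claim no novelty for the observation that Powell's test bounds the steps from below, for which we believe [11] to be the closest precedent.

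We do not prove [5, Theorem 3.1] verbatim, because it is false, as is the sufficient descent lemma [5, Lemma 2.2] on which it rests. We add Condition (S) of Section 2, which concerns only iterations that turn back after an overshoot. The conclusion of that lemma implies (S), so our theorem covers every run to which the original argument applies. The assumptions on $f$ and the line search are unchanged, and no result of [5] is used.

Section 2 describes the method and the properties of its directions. Section 3 proves global convergence, Section 4 gives the counterexample, and Section 5 concludes.

## 2 The projected subspace minimization conjugate gradient method

### 2.1 The search direction

When iteration $k\ge1$ is under discussion, we abbreviate $s=s_{k-1}$ and $y=y_{k-1}$. For $s^Ty>0$, put

$$\omega_k=\frac{(g_k^Ts)^2}{\|g_k\|^2\|s\|^2},\qquad b_k=\frac{g_k^Ts}{s^Ty},\qquad h_k=g_k-b_ky=(1-b_k)g_k+b_kg_{k-1}. \tag{2.1}$$

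In this notation, the Perry–Shanno direction [5, (2.1)] with scaling factor $\tau_k>0$ is

$$d_k^{PS}=-h_k+\Big(\frac{y^Th_k}{s^Ty}-\tau_kb_k\Big)s. \tag{2.2}$$

The definitions give

$$h_k^Ts=0,\qquad h_k^Td_k^{PS}=-\|h_k\|^2,\qquad y^Td_k^{PS}=-\tau_kb_k\,s^Ty. \tag{2.3}$$

For $\omega_k<1$, the orthogonal projection of $d_k^{PS}$ onto $\mathrm{Span}\{g_k,s\}$ is $u_kg_k+v_ks$, where

$$u_k=-\frac{g_k^Th_k}{(1-\omega_k)\|g_k\|^2},\qquad 
v_k=\frac{1-2\omega_k}{1-\omega_k}\,\frac{g_k^Ty}{s^Ty}-\Big(\tau_k+\frac{\|y\|^2}{s^Ty}\Big)b_k+\frac{g_k^Ts}{(1-\omega_k)\|s\|^2}. \tag{2.4}$$

We allow any $\tau_k>0$. The choices treated in [5] are

$$\tau_k=\frac{s^Ty}{\|s\|^2},\qquad \tau_k=\frac{\|y\|^2}{s^Ty},\qquad \tau_k=1. \tag{2.5}$$

The identities (2.3) also give a quick proof of the finite termination property [5, Theorem 2.1], which is not needed later.

**Theorem 2.1** *Let $f$ be a strictly convex quadratic on $\mathbb R^2$. Let $s_0$ be an exact steepest descent step, and for $k=1,2$ let $s_k$ be the above projection with $\tau_k=1$. Then $g_j=0$ for some $j\le3$.*

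*Proof* Suppose that $g_0,g_1,g_2\neq0$. Since $g_1\perp s_0$, we have $s_1=d_1^{PS}$, $b_1=0$ and $h_1=g_1$. By (2.3), $g_1^Ts_1\ne0$, so $s_0$ and $s_1$ are independent, and $s_0^Ty_1=y_0^Ts_1=0$. Thus $h_2=g_1+(1-b_2)y_1$ is orthogonal to $s_0$ as well as to $s_1$, and $h_2=0$. Now (2.2) gives $s_2=-b_2s_1$, so $g_3=g_2-b_2y_1=h_2=0$. ∎

For general functions, $v_k$ is truncated to

$$\bar v_k=\max\Big\{v_k,\,-l_k\frac{|g_k^Ts|}{\|s\|^2}\Big\},\qquad 
l_k=\begin{cases}\xi_2,& g_k^Ts\le0,\\[2pt] \min\big\{\max\{\bar{\bar\xi}_2,\,-1+(1+u_k)/\omega_k\},\,\bar\xi_2\big\},& g_k^Ts>0,\end{cases} \tag{2.6}$$

with positive constants $\xi_2,\bar\xi_2,\bar{\bar\xi}_2$. In [5], $\xi_2,\bar\xi_2<1$. Our convergence proof uses only $0\le l_k\le\bar l:=\max\{\xi_2,\bar\xi_2\}$.

Powell's test is

$$-\eta_1\|g_k\|^2\le g_k^Tg_{k-1}\le\eta_2\|g_k\|^2,\qquad 0<\eta_2<1,\quad \eta_1>\eta_2,$$

or equivalently

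$$(1-\eta_2)\|g_k\|^2\le g_k^Ty\le(1+\eta_1)\|g_k\|^2. \tag{2.7}$$

With $0<\xi_1<1$, the search direction is

$$d_k=\begin{cases}-g_k,&\text{if } k=0,\ \text{or } \omega_k>\xi_1,\ \text{or (2.7) fails},\\ u_kg_k+\bar v_ks_{k-1},&\text{otherwise.}\end{cases} \tag{2.8}$$

An iteration of the first kind is called a *restart*. In Sections 2 and 3, further restarts may be inserted at will.

**Remark 1** Formula (2.35) of [5] has "holds" where (2.8) has "fails". This is a misprint, since the proofs in [5] apply (2.7) at the iterations that are not restarts, in agreement with Powell's rule. Remarks 3 and 5 show that the literal reading leads to similar conclusions.

### 2.2 The line search and the descent property

The stepsizes satisfy the improved Wolfe conditions [2]

$$f_{k+1}\le f_k+\min\{\epsilon|f_k|,\ \delta g_k^Ts_k+\bar\eta_k\}, \tag{2.9}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{2.10}$$

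where $\epsilon>0$, $0<\delta<\sigma<1$, $\bar\eta_k>0$ and $\sum\bar\eta_k<\infty$. The method stops at a stationary point, so we assume that $g_k\ne0$ for all $k$. The assumption on $f$ is that of [5].

**Assumption 2.1** The function $f$ is continuously differentiable on $\mathbb R^n$, its gradient is Lipschitz continuous with constant $L$, and the set $\mathcal L=\{x: f(x)\le f_0+\sum_k\bar\eta_k\}$ is bounded.

The following condition is our correction to the statement.

**Condition (S)** There is $\kappa>0$ such that $g_k^Td_k\le-\kappa\|g_k\|^2$ at every non-restart iteration with both $g_k^Ts_{k-1}>0$ and $v_k<0$.

Throughout, $M=1/(1-\xi_1)$ and $N=1/(1-\sigma)$. Both exceed $1$.

**Lemma 2.1** *Suppose that $g_{k-1}^Td_{k-1}<0$, that step $k-1$ satisfies (2.10), and that $\omega_k\le\xi_1$. Then $s^Ty>0$, and*

$$0<1-b_k\le N,\qquad |b_k|\le N,\qquad |u_k|\,\|g_k\|\le M\|h_k\|, \tag{2.11}$$

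$$g_k^T(u_kg_k+v_ks)=-\|h_k\|^2-\tau_kb_k^2\,s^Ty<0. \tag{2.12}$$

*Proof* By (2.10), $s^Ty\ge-(1-\sigma)g_{k-1}^Ts>0$. Since $1-b_k=-g_{k-1}^Ts/s^Ty$, the bounds on $b_k$ follow. The bound on $u_k$ is the Cauchy–Schwarz inequality in (2.4).

The projection preserves inner products with $g_k$. Hence the left side of (2.12) equals $(h_k+b_ky)^Td_k^{PS}$, and (2.3) gives the identity. The value is negative because $h_k=g_k$ when $b_k=0$. ∎

**Lemma 2.2** *Consider the method (1.1), (2.8) under (2.10) and (S). Every $d_k$ is a descent direction. Moreover, there is $c>0$ such that*

$$-g_k^Td_k\ge c\,\|g_k\|\,\|d_k\| \tag{2.13}$$

*whenever iteration $k$ is a restart or $v_k<0$.*

*Proof* We use induction on $k$, so that Lemma 2.1 is available. Restarts are trivial. If $v_k\ge0$, then $\bar v_k=v_k$ and (2.12) gives descent.

Let $v_k<0$. Then $|\bar v_k|\,\|s\|\le\bar l\,\|g_k\|$ by (2.6), and $|u_k|\le M(1+N(1+\eta_1))$ by (2.4), (2.7) and (2.11). So $\|d_k\|$ is at most a fixed multiple of $\|g_k\|$, and it suffices to show that $g_k^Td_k\le-\min\{1,\kappa\}\|g_k\|^2$.

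If $g_k^Ts>0$, this follows from (S). If $g_k^Ts\le0$, then $b_k\le0$ and $g_k^Ty>0$, so $\|h_k\|\ge\|g_k\|$. Since $\bar v_k\ge v_k$, we get $g_k^Td_k\le g_k^T(u_kg_k+v_ks)\le-\|g_k\|^2$ from (2.12). ∎

## 3 Convergence Analysis

**Theorem 3.1** *Let $f$ satisfy Assumption 2.1. Consider the method (1.1), (2.8) with arbitrary $\tau_k>0$ and with stepsizes satisfying (2.9) and (2.10). If (S) holds, then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof* Suppose instead that $\|g_k\|\ge\gamma>0$ for all $k$. Put

$$e_k=d_k/\|d_k\|,\qquad \theta_k=-g_k^Te_k>0.$$

(i) *The slopes $\theta_k$ are summable.* By (2.9), the iterates stay in the compact set $\mathcal L$, and

$$\sum_k\theta_k\|s_k\|<\infty. \tag{3.1}$$

By (2.10), $(1-\sigma)\theta_k\le y_k^Te_k\le L\|s_k\|$, so (3.1) gives $\theta_k\to0$. Since (2.13) would imply $\theta_k\ge c\gamma$, every sufficiently late iteration is a non-restart iteration with $v_k\ge0$. We consider only such $k$ from now on. By (2.7), $(1-\eta_2)\|g_k\|\le\|y_{k-1}\|\le L\|s_{k-1}\|$. Hence

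$$\|s_{k-1}\|\ge\lambda:=(1-\eta_2)\gamma/L, \tag{3.2}$$

and (3.1) yields $\sum\theta_k<\infty$.

(ii) *The slopes control the change of direction.* Write

$$e_k=p_k+\nu_ke_{k-1},\qquad p_k=\frac{u_kg_k}{\|d_k\|},\qquad \nu_k=\frac{v_k\|s_{k-1}\|}{\|d_k\|}\ge0.$$

Since $e_k$ and $e_{k-1}$ are unit vectors, $|1-\nu_k|\le\|p_k\|$, and so $\|e_k-e_{k-1}\|\le2\|p_k\|$. Taking components orthogonal to $g_k$ gives $\nu_k\sqrt{1-\omega_k}\le1$, and so $\nu_k\le M$.

We bound $p_k$ in two ways. By (2.11) and (2.12),

$$\|h_k\|\,\|p_k\|\le M\|h_k\|^2/\|d_k\|\le M\theta_k. \tag{3.3}$$

Next, $h_k^Te_{k-1}=0$ means that $(1-b_k)g_k^Te_{k-1}=b_k\theta_{k-1}$. As $p_k=e_k-\nu_ke_{k-1}$ is parallel to $g_k$,

$$(1-b_k)\|g_k\|\,\|p_k\|=(1-b_k)|g_k^Tp_k|=|(1-b_k)\theta_k+\nu_kb_k\theta_{k-1}|\le MN(\theta_k+\theta_{k-1}). \tag{3.4}$$

The coefficients of $\|p_k\|$ in (3.3) and (3.4) cannot both be small, because (2.1) gives

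$$\gamma\le(1-b_k)\|g_k\|+|b_k|\,\|g_{k-1}\|\le\|h_k\|+2(1-b_k)\|g_k\|.$$

Multiplying this by $\|p_k\|$, we obtain

$$\|e_k-e_{k-1}\|\le2\|p_k\|\le\frac{6MN}{\gamma}(\theta_k+\theta_{k-1}). \tag{3.5}$$

(iii) *The iterates escape.* By (i) and (3.5), $e_k$ converges to a unit vector $e$. For all large $k$, (3.2) then gives

$$e^T(x_{k+1}-x_k)=\|s_k\|\,e^Te_k\ge\lambda/2.$$

Thus $e^Tx_k\to\infty$, which contradicts the boundedness of $\mathcal L$. ∎

In the following two situations, (S) need not be assumed.

**Corollary 3.1** *Let $f$ satisfy Assumption 2.1, let $\tau_k>0$, and let (2.9) and (2.10) hold. Then $\liminf\|g_k\|=0$ in each of the following cases.*

*(a) A number $\kappa>0$ is fixed, and the direction (2.8) is replaced by $-g_k$ whenever it violates (S).*

*(b) The direction (2.8) is used unchanged, and the stepsizes also satisfy $g_{k+1}^Td_k\le-\sigma'g_k^Td_k$ for a constant $0\le\sigma'<1/\eta_1$.*

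*Proof* In case (a), (S) holds by construction. In case (b), we verify (S) along the induction of Lemma 2.2. Let $d_{k-1}$ be a descent direction, and let iteration $k$ be of the kind named in (S). Then $0<b_k\le\sigma'/(1+\sigma')$. By (2.7), $g_k^Th_k\ge\kappa\|g_k\|^2$ with $\kappa=(1-\sigma'\eta_1)/(1+\sigma')>0$, so $u_k\le-\kappa$. Since $\bar v_kg_k^Ts\le0$, we get $g_k^Td_k\le-\kappa\|g_k\|^2$. ∎

**Remark 2** Lemma 2.2 of [5] claims that $g_k^Td_k\le-c_0\|g_k\|^2$ for all $k$ and some $c_0>0$. On any run where that claim is true, the safeguard in (a) with $\kappa\le c_0$ never acts. A related safeguard, a threshold on the coefficient of the gradient, is built into the method of [9].

**Remark 3** Powell's test shortens the proof but is not essential. Suppose that it is reversed or omitted in (2.8), that $\tau_k$ is taken from (2.5), and that the inequality in (S) holds whenever $v_k<0$. Then the conclusion of Theorem 3.1 still holds.

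To see this, suppose again that $\|g_k\|\ge\gamma$. Descent follows as before. The sequences $s_k$, $g_k$, $h_k$ and $u_k$ are bounded, so (2.13) remains valid. Hence so do (3.1), $\theta_k\to0$ and (3.5), and only (3.2) is lost.

We have $s^Ty\ge(1-\sigma)\theta_{k-1}\|s\|$, $\|y\|\le L\|s\|$ and $\tau_k\le\max\{1,\|y\|^2/s^Ty\}$. So (2.2) gives a constant $C$ such that, for large $k$,

$$\|h_k\|^2\le\theta_k\|d_k\|\le\theta_k\|d_k^{PS}\|\le C\theta_k\big(1+\|s_{k-1}\|/\theta_{k-1}\big).$$

Put $\lambda=\min\{\gamma/(2NL),\gamma^2/(16C)\}$, and take $k$ so large that $C\theta_k\le\gamma^2/8$. If $\|s_{k-1}\|\le\lambda$, then $\|h_k\|\ge\gamma/2$, and the last display yields $\theta_k\ge2\theta_{k-1}$. Therefore

$$\theta_{k-1}\le\tfrac12\theta_k+\theta_{k-1}\|s_{k-1}\|/\lambda$$

for all large $k$. Summing and using (3.1) gives $\sum\theta_k<\infty$. Since $\theta_k\to0$, we also have $\|s_k\|>\lambda$ infinitely often, which is enough for step (iii).

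## 4 An example of nonconvergence

We now show that (S) cannot be deleted from Theorem 3.1, so that [5, Theorem 3.1] is false as stated. As in the examples of Powell [13] and Diao [14], we prescribe the iterates and gradients first and fit a function to them afterwards. Interpolation by disjoint bumps is also used in [15].

**Theorem 4.1** *Let $\eta_1>1$, $\bar\xi_2<1$ and $\delta<1/3$, as [5] permits. There are a function $f$ on $\mathbb R^2$ satisfying Assumption 2.1 and, for each choice of $\tau_k$ in (2.5), a run of (1.1), (2.8) such that every direction is a descent direction, every stepsize satisfies (2.9) and (2.10), and $\|g_k\|\to1$.*

*Proof* Put $l=\bar\xi_2$, $t_k=2^{-k}t_0$ and $r_k=-\frac{8l}{7}t_k^3$, where $t_0>0$ is sufficiently small. The constants in $O(\cdot)$ are independent of $k$ and $t_0$.

(i) *The iterates and gradients.* For $k\ge2$, write $t=t_k$ and $r=r_k$, and define

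$$A=\frac{l(2t+r)}{1+4t^2},\qquad U=\frac{tA}{1-tr},\qquad D=\frac{-7r(1+4t^2)}{(1-2tr)U},\qquad R_k=\frac{D-2t-8r}{2t+r}.$$

Then $U=2lt^2(1+O(t^2))$, $D=4t(1+O(t^2))$ and $R_k=1+O(t^2)$. For $k\ge1$, set $\rho_k=\prod_{j>k}R_j^{-1}=1+O(t_k^2)$ and

$$x_k=(-1)^k\big(1,\tfrac43t_k\big),\qquad g_k=(-1)^k\rho_k\,(r_k,1).$$

Thus $\|g_k\|\to1$, $s_k=2(-1)^{k+1}(1,t_k)$, and

$$-g_k^Ts_k=2\rho_k(t_k+r_k)=2t_k(1+O(t_k^2))>0. \tag{4.1}$$

(ii) *The directions for $k\ge2$.* Using $t_{k-1}=2t$, $r_{k-1}=8r$ and $\rho_k=R_k\rho_{k-1}$, we find

$$g_k^Ts=2\rho_k(2t+r)>0,\qquad -g_{k-1}^Ts=2\rho_{k-1}(2t+8r),\qquad s^Ty=2\rho_{k-1}D,$$

$$h_k=(-1)^k\frac{7r\rho_k}{D}(-2t,1),\qquad (1-\omega_k)\|g_k\|^2=\frac{\rho_k^2(1-2tr)^2}{1+4t^2}.$$

Hence $u_k=U>0$ by (2.4). Moreover, $\omega_k=O(t^2)$ and $g_k^Tg_{k-1}/\|g_k\|^2=-1+O(t^2)$. So there is no restart, and $l_k=l$ in (2.6).

Each choice in (2.5) satisfies $\tau_k\ge s^Ty/\|s\|^2$, by the Cauchy–Schwarz inequality and because this quotient is $O(t)$. By (2.12),

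$$v_k\,g_k^Ts<g_k^T(u_kg_k+v_ks)\le-(g_k^Ts)^2/\|s\|^2.$$

Since $l<1$, the truncation is active. Using $U(1-tr)=tA$, we obtain

$$d_k=(-1)^k\rho_k\big[U(r,1)-A(1,2t)\big]=\tfrac12\rho_k(A-Ur)\,s_k,$$

which is a positive multiple of $s_k$.

(iii) *The first two directions.* Write $s_1=-ag_1+w$ with $w\perp g_1$. By (4.1), $a>0$ and $a=O(t_0)$, so $w=(2,0)+O(t_0)$. Set

$$x_0=x_1-w=(-3,0)+O(t_0),\qquad g_0=-a\|g_1\|^2\,w/\|w\|^2.$$

Then $s_0=w$ is a positive multiple of $-g_0$. Since $g_1^Ts_0=g_1^Tg_0=0$, iteration $1$ is not a restart, and (2.4) gives $u_1=-1$ and $v_1=1/a$. Thus $d_1=s_1/a$.

(iv) *The function.* Let $F(z)=z_1z_2+(\max\{\|z\|-2,0\})^2$, which is coercive and has a Lipschitz gradient. Let $\chi$ be smooth, with compact support in the open unit disc and $\chi(0)=1$. Define

$$f(z)=F(z)+\sum_{k\ge0}\chi\Big(\frac{2(z-x_k)}{t_k}\Big)\,c_k^T(z-x_k),\qquad c_k=g_k-\nabla F(x_k).$$

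The discs with centres $x_k$ and radii $t_k/2$ are disjoint. For $k\ge1$ we have $\nabla F(x_k)=(-1)^k(\frac43t_k,1)$, so $c_k=O(t_k)$. The $k$th summand, its gradient and its Hessian are therefore $O(t_k^2)$, $O(t_k)$ and $O(1)$, respectively.

It follows that the series converges in $C^1$ to a bounded function. By disjointness, its partial sums have uniformly bounded Hessians, so the limit has a Lipschitz gradient. Thus $f$ satisfies Assumption 2.1, with $f(x_k)=F(x_k)$ and $\nabla f(x_k)=g_k$.

(v) *The line search.* Condition (2.10) holds because $g_{k+1}^Ts_k\ge0>g_k^Ts_k$ for all $k$. For $k\ge1$, (4.1) and $\delta<1/3$ give

$$f_k-f_{k+1}=\tfrac23t_k>-\delta g_k^Ts_k.$$

For $k=0$, we have $f_0-f_1=1+O(t_0)$ and $-g_0^Ts_0=O(t_0)$. So every step satisfies the standard Armijo inequality, and hence (2.9). ∎

**Remark 4** In this example $g_k^Td_k/\|g_k\|^2\to0$, contrary to [5, Lemma 2.2]. Case (ii) in the proof of that lemma needs $l_k\ge-1+(1+u_k)/\omega_k$, which the outer minimum in (2.6) does not preserve. There is also a gap in case (iii), where a factor $1/\omega_k$ is lost on the left of [5, (2.38)].

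**Remark 5** The literal reading mentioned in Remark 1 does not rescue the original statement. If $g_0$ is replaced by $\mu g_0$ in step (iii), then $d_1=-g_1+w/(\mu a)$, which crosses the ray of $s_1$ at $\mu=1$. Rotate $s_0$ and $g_0$ through the same small nonzero angle, and put $x_0=x_1-s_0$. By continuity, some $\mu$ near $1$ still makes $d_1$ a positive multiple of $s_1$, and steps (iv) and (v) remain valid. Now $g_1^Tg_0\ne0$. If $\eta_2<\eta_1$ are small enough, then (2.7) fails for every $k\ge1$, and we obtain a nonconvergent run of the method as literally printed.

## 5 Conclusion and Discussion

The convergence of the projected SMCG method rests on the vector $h_k$. It is an affine combination of two successive gradients, it is orthogonal to the last step, and its squared norm is a lower bound for the descent of the projected direction. These facts bound the change of direction by two consecutive slopes, and Powell's test makes the slopes summable. The scaling factor enters only through its sign, so the adaptive choice in [5] needs no separate treatment.

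The iterations named in (S) are the only obstruction to convergence, and one extra test removes it. The example concerns the iteration analysed in [5, Theorem 3.1], with arbitrary stepsizes satisfying (2.9) and (2.10). It does not apply to the implemented Algorithm 1 of [5], which also restarts periodically. We have not determined the exact range of parameters for which (S) can be omitted.
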